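# Blind Identification by Cumulant Extension (BICE): asymptotically optimal processing power with designed arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**

From the cumulants of order $2q$ of $N$ sensors, the BIOME method blindly identifies at most $N^{q-1}$ sources whose marginal cumulants share one sign. Later polynomial-time methods reach the order of $N^q$. Under the same sign condition, for fixed $q\ge2$ and exact cumulants, we construct arrays with polynomial sensor responses on which every mixture of up to $(\frac12-o(1))\binom{N+q-1}{q}^2$ sources with distinct directions is blindly identifiable. No array with infinitely many steering directions improves the constant $\frac12$. Explicit linear arrays of identical sensors already reach the order $N^{2q}$. For these arrays the mixture is recovered from one semidefinite feasibility problem of polynomial size, which uses no knowledge of the geometry, gains or coupling. The results do not apply to generic mixing matrices, for which this order is impossible.

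*Key words:* Blind identification, Underdetermined mixture, Cumulant, Virtual array, Positive tensor decomposition, Moment problem.

## 1 Introduction

An antenna array often receives more emitters than it has sensors, and its response is seldom known accurately. *Blind identification* seeks the steering vectors of the emitters from the statistics of the outputs alone. The number of sources for which this succeeds, with $N$ sensors and statistics of order $2q$, is called the *processing power*. This paper determines asymptotically how large it can be.

*Bibliographical survey*

Albera, Ferréol, Comon and Chevalier [1] proved that their BIOME method identifies the mixture when the source cumulants share one sign and a virtual mixture with $N^{q-1}$ rows has full column rank. The number $P$ of sources is thus at most $N^{q-1}$, whatever the array. FOOBI [7] and its extensions by Johnston, Lovitz and Vijayaraghavan [15] reach the order $N^q$ for generic mixtures; see also [21]. This is the order of the size of the virtual array [5].

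For random sign vectors and $q=2$, Jha, Mazzali and Xu [14] pass this threshold at a superpolynomial cost. Generic symmetric decompositions remain unique up to the order $N^{2q-1}$ [6]. A generic mixture cannot do better, since each source carries $2N-1$ real parameters.

With a *calibrated* array, each source carries only a direction and a weight. Pal and Vaidyanathan [17] then resolve of the order of $N^{2q}$ sources with multiple level nested arrays, later refined in [20]. Decomposition on a given rational variety is studied in [2]. These methods take the array manifold as an input, and their guarantees do not exclude other explanations of the data by vectors off that manifold. Dogan and Mendel [9] replace calibration by a pair of identical sensors, for a much smaller number of sources.

Positivity is known to produce long unique decompositions [12]. Closest to our argument, di Dio and Kummer [8] use a sum of squares to confine the atoms of a moment functional, and obtain functionals needing almost as many atoms as there are moments. Their atoms lie in a fixed finite set, whereas directions of arrival range over a continuum.

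*Contribution*

The cumulants of order $2q$ amount to

$$\mathcal D_{N,q}=\binom{N+q-1}{q}^2\sim\frac{N^{2q}}{(q!)^2}$$

real numbers. Let $P_{\max}(N,q)$ be the largest $P$ such that, on some array of at most $N$ sensors with infinitely many steering directions, *every* mixture of at most $P$ sources with cumulants of one sign is blindly identifiable. The main result (Theorem 5) is that, for fixed $q\ge2$,

$$\left(\tfrac12-O\big(N^{-1/(2q+1)}\big)\right)\mathcal D_{N,q}\ \le\ P_{\max}(N,q)\ \le\ \tfrac12\left(\mathcal D_{N,q}-1\right). \tag{1}$$

The upper bound also holds for a calibrated receiver, so blindness asymptotically costs nothing. No separation or genericity of the directions is required. The rank condition of [1] is replaced by conditions on the design of the array.

The arrays have two properties. They satisfy enough quadratic relations for the cumulants to reveal their manifold, and yet so few that almost no cumulant is redundant. Reconciling the two is the main difficulty. On these arrays, identification reduces to the following problem, stated precisely in Section 4.2.

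**Problem 1** *Given the statistics of order $2q$, find statistics of a higher order $2Q$ of which they are a partial trace, and whose first two matrix arrangements are positive semidefinite.*

We show that $Q=6q+4$ suffices, even under an unknown invertible coupling (Theorem 2). If two particular sensors are uncoupled, linear algebra and root finding can replace semidefinite programming (Theorem 3).

Vectors and matrices are written in bold, a bar denotes conjugation, and $\mathbb T$ is the unit circle. For spaces of functions $U,V$, the span of all products is written $UV$. Constants in $O(\cdot)$ depend only on $q$.

## 2 Assumptions and problem formulation

Fix $q\ge2$. The observation is $\mathbf x=\mathbf A\mathbf s+\boldsymbol\nu$, where $\mathbf A$ is an $N\times P$ complex matrix with columns $\mathbf a_p$. We assume:

- (**A1**) The sources are independent and have finite moments of order $2q$.
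- (**A2**) The noise is Gaussian and independent of the sources.
- (**A3**) The marginal source cumulants $\kappa_p$ of order $2q$, with $q$ conjugated arguments, are nonzero and share one sign.
- (**A4**) The $\mathbf a_p$ are nonzero and pairwise non-collinear.

The mixture is *blindly identifiable* if every model satisfying (A1)–(A4) with the same cumulants of this type has the same mixing matrix, up to scaling and permutation of columns. The competing model may have any number of sources and arbitrary columns in $\mathbb C^N$.

An *array* is an infinite set of nonzero, pairwise non-collinear vectors of $\mathbb C^N$. Its *processing power* is the largest $P$ such that every mixture of at most $P$ of these vectors is blindly identifiable.

We use polynomial arrays

$$\mathbf a(z)=[f_1(z),\dots,f_N(z)]^{\mathsf T},\qquad z\in\mathbb T,$$

where $f_1,\dots,f_N$ is a basis of a space $F\subset\mathbb C[z]$, and $\mathbf a_p=\mathbf a(z_p)$ with distinct $z_p$. An isotropic sensor placed $k$ half-wavelengths along a line has response $z^k$, where $z=\exp(\mathrm j\pi\cos\theta)$. A general polynomial is the response of a fixed combination of such elements, and $N$ then counts output channels.

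For integers $b\ge2$ and $r\ge1$, put $D=b^r$ and

$$\mathcal S_0=\{jb^i:\ 0\le j\le b,\ 0\le i<r\},\qquad \mathcal S(b,r)=\mathcal S_0\cup(D-\mathcal S_0).$$

This is a nested array in the manner of [17], symmetrized as is customary for sum co-arrays [19]. The design conditions are:

- (**B1**) There is a chain $\operatorname{span}(1,z)=F_0\subset F_1\subset\dots\subset F_J=F$ with $F_{i+1}\subset F_iF_i$.
- (**B2**) Some finite spanning family $(g_j)$ of $F$ satisfies $\sum_j|g_j|^2=1$ on $\mathbb T$.
- (**B3**) On $\mathbb T$, the space $F^q\overline F^{\,q}$ contains $z^k$ for all $|k|\le L$.
- (**B4**) With $D=b^r$, the space $F$ lies in $\mathbb C[z]_{\le D}$ and contains $z^k$ for all $k\in\mathcal S(b,r)$.

These depend only on $F$. They therefore survive multiplication of $\mathbf A$ by any invertible matrix of gains and couplings.

**Proposition 1** *The set $\mathcal S=\mathcal S(b,r)$ has $(2r-1)(b-1)+2$ elements. For $t\ge r$, the sums of $t$ of its elements are exactly $0,1,\dots,tD$. The span of the $z^k$, $k\in\mathcal S$, satisfies (B1), (B2) and (B4), and also (B3) with $L=qD$ if $r\le2q$.*

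*Proof.* The set $\mathcal S_0$ has $r(b-1)+2$ elements. Reflection preserves its top level and adds $b-1$ elements for each other level.

Let $k=cD+k'$ with $0\le c<r$ and $0\le k'\le D$. Round $k'$ up to a multiple $k''$ of $b^c$, and expand $k''-k'=\sum_{i<c}j_ib^i$ in base $b$. Then

$$k=\sum_{i<c}(D-j_ib^i)+k'',$$

and $k''\le D$ is a sum of $r-c$ elements of $\mathcal S_0$. This settles $t=r$. Adding $0$ or $D$ settles larger $t$. Since $\mathcal S=D-\mathcal S$, (B3) follows.

For (B1), generate $\mathcal S_0$ in increasing order through $jb^i=(j-1)b^i+b^i$. Then generate the reflected levels from the top down, through $D-jb^i=(D-b^{i+1})+(b-j)b^i$. Condition (B2) holds because $|z^k|=1$, and (B4) is immediate. ∎

## 3 Statistics of order $2q$

### 3.1 The cumulant functional

Let $\mathcal P_{i,j}$ be the space of polynomials that are homogeneous of degree $i$ in $\mathbf u\in\mathbb C^N$ and of degree $j$ in $\overline{\mathbf u}$, and let $\rho=\|\mathbf u\|^2$. Assigning to each monomial the corresponding cumulant of $\mathbf x$ defines a linear functional $C$ on $\mathcal P_{q,q}$. Multilinearity and (A1)–(A2) give

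$$C(\phi)=\sum_{p=1}^P\kappa_p\,\phi(\mathbf a_p). \tag{2}$$

The common sign of the $\kappa_p$ is that of $C(\rho^q)$, so we may assume $\kappa_p>0$. Any finite expression (2) with positive weights and nonzero, pairwise non-collinear vectors is called a *positive decomposition* of $C$.

### 3.2 Visible relations

**Proposition 2** *Let $h\in\mathcal P_{2,0}$ or $h\in\mathcal P_{1,1}$, and take any positive decomposition of $C$. Then $h$ vanishes at all its vectors if and only if $C(\rho^{q-2}|h|^2)=0$.*

Indeed, $C(\rho^{q-2}|h|^2)$ is a sum of positive multiples of the values of $|h|^2$ at these vectors.

For a polynomial array, write $\pi(\phi)$ for the function $z\mapsto\phi(\mathbf a(z))$ on $\mathbb T$. For $g\in F$, let $[g]$ be the linear form with $\pi([g])=g$, and put $e=[1]$.

## 4 The BICE method

### 4.1 The core uniqueness property

**Theorem 1** *Assume (A1)–(A4), (B1)–(B3) and $P\le L$. Then (2) is the only positive decomposition of $C$, up to ordering and normalization of its vectors. In particular, the mixture is blindly identifiable.*

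*Proof.* Let $\mathbf v$ be a vector of a positive decomposition. By Proposition 2, it satisfies every relation in $\mathcal P_{2,0}$ or $\mathcal P_{1,1}$ that holds on the array.

One such relation is $|e|^2=\sum_j|[g_j]|^2$, from (B2). The $[g_j]$ span all linear forms, so $e(\mathbf v)\ne0$, and we normalize $e(\mathbf v)=1$. The relation $|[z]|^2=|e|^2$ shows that $\zeta=[z](\mathbf v)$ lies on $\mathbb T$.

If $g=\sum_\alpha g'_\alpha g''_\alpha\in F_{i+1}$ with factors in $F_i$, then $e[g]=\sum_\alpha[g'_\alpha][g''_\alpha]$ is a relation. Induction along (B1) gives $[g](\mathbf v)=g(\zeta)$ for all $g\in F$. Hence $\mathbf v=\mathbf a(\zeta)$.

The rest is Carathéodory's classical argument [11]. By (B3), some $\phi\in\mathcal P_{q,q}$ has $\pi(\phi)=\prod_p|z-z_p|^2$. Since $C(\phi)=0$, each $\zeta$ is one of the $z_p$. Again by (B3), $C$ determines $\sum_p\kappa_pz_p^k$ for $0\le k<P$, and this Vandermonde system determines the weights. ∎

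### 4.2 The extension concept

Given $Q\ge q$, Problem 1 asks for a linear functional $\Lambda$ on $\mathcal P_{Q,Q}$ such that

$$\begin{aligned}
\Lambda(|h|^2)&\ge0 &&\text{for all } h\in\mathcal P_{Q,0}\text{ and all } h\in\mathcal P_{Q-1,1},\\
\Lambda(\rho^{Q-q}\phi)&=C(\phi)&&\text{for all }\phi\in\mathcal P_{q,q}.
\end{aligned} \tag{3}$$

This is a semidefinite feasibility problem of size $N^{O(Q)}$. It is feasible, as $\Lambda(\phi)=\sum_p\kappa_p\|\mathbf a_p\|^{2(q-Q)}\phi(\mathbf a_p)$ shows. The relaxation is of the symmetric extension type [10], and decomposition by moment extension is developed in [4]. What we add is its exactness at a level independent of $N$ and $P$.

For $t\le Q$, define $\Lambda_t(\phi)=\Lambda(\rho^{Q-t}\phi)$ on $\mathcal P_{t,t}$.

**Theorem 2** *Assume (A1)–(A4), (B1)–(B4) and $P\le L$. Let $R\ge\max(q,r)+1$ and $Q\ge R+2r$. Every solution of (3) satisfies*

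$$\Lambda_R(\phi)=\sum_{p=1}^P\kappa_p\|\mathbf a_p\|^{2(q-R)}\phi(\mathbf a_p),\qquad\phi\in\mathcal P_{R,R}. \tag{4}$$

*Moreover, the vectors $\mathbf a_p^{\otimes(R-1)}$ are linearly independent.*

Appendix A contains the proof.

### 4.3 Implementation

We use the following result of [1, Section 4]. From $\sum_pw_p\mathbf a_p^{\otimes R}(\mathbf a_p^{\otimes R})^{\mathsf H}$ with $w_p>0$, BIOME returns the $\mathbf a_p$ up to scale and order, provided they have no zero entry and the $\mathbf a_p^{\otimes(R-1)}$ are independent.

**Step 1** Form $C$, and change its sign if $C(\rho^q)<0$.

**Step 2** Find any solution of (3) with $Q=6q+4$.

**Step 3** Compute $\Lambda_R$ for $R=2q+2$.

**Step 4** Apply a uniformly random unitary change of coordinates, run BIOME on $\Lambda_R$, and undo the change.

The change of coordinates almost surely removes zero entries. Under the hypotheses of Theorem 2 with $r\le2q+1$, these steps therefore return $\mathbf A$ almost surely. Their only input is $C$.

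### 4.4 A variant without semidefinite programming

The next result uses a guiding pair of sensors, an idea due to [9]. The pair need not be known.

**Theorem 3** *Assume the hypotheses of Theorem 1, and let $D$ be a known bound on the degrees in $F$. Suppose that two sensors have responses proportional to $1$ and to $z$. For fixed $q$, the matrix $\mathbf A$ can be computed from $C$, up to scaling and permutation of columns, with $(ND)^{O(1)}$ exact arithmetic operations and comparisons and $O(N^2)$ univariate root computations.*

Appendix B describes the procedure and proves it correct.

## 5 Identifiability

### 5.1 A bound for all arrays

**Proposition 3** *If the restrictions of $\mathcal P_{q,q}$ to an array form a space of dimension $n$, its processing power is at most $(n-1)/2$. This remains true if competing mixtures must lie on the array.*

*Proof.* This is Radon's argument. The space is closed under conjugation, so the evaluations at $n+1$ vectors of the array satisfy a nontrivial real linear relation. Testing it on $\rho^q$ shows that both signs occur. Separating them gives two positive decompositions of one functional with disjoint supports. One has at most $(n+1)/2$ terms. Any positive weights can be realized by scaling the sources. ∎

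### 5.2 Linear arrays of identical sensors

**Theorem 4** *For $b\ge2$, the linear array with positions $\mathcal S(b,2q)$ has $N=(4q-1)(b-1)+2$ sensors. Under any invertible coupling, its processing power is exactly*

$$q\,b^{2q}\ \ge\ q\left(\frac{N}{4q-1}\right)^{2q},$$

*and the steps of Section 4.3 attain it.*

*Proof.* Proposition 1 gives (B1)–(B4) with $L=qb^{2q}$, so Theorems 1 and 2 apply. Proposition 3 applies with $n=2L+1$. ∎

At the cost of one level, further sensors of any kind can be added.

**Corollary 1** *Assume (A1)–(A4). Suppose the first $N_0=(4q-3)(b-1)+2$ rows of $\mathbf A$ come from the array $\mathcal S(b,2q-1)$, with distinct $z_p$, and all other rows are arbitrary. If $P\le qb^{2q-1}$, the mixture is blindly identifiable.*

*Proof.* Take a competing positive decomposition and apply Theorem 1 to the first $N_0$ coordinates, dropping zero vectors and merging collinear ones. After normalization, the competing vectors fall into $P$ groups and a remainder. Group $p$ has upper block $\mathbf a(z_p)$ and total weight $\kappa_p$. The remainder has zero upper block.

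By Proposition 1, the forms of $\mathcal P_{q-1,q}$ in the first $N_0$ variables yield $(2q-1)b^{2q-1}+1\ge P$ consecutive powers of $z$. So one of them, $\psi_p$, equals $1$ at $\mathbf a(z_p)$ and $0$ at the other $\mathbf a(z_{p'})$. For $n>N_0$,

$$C(u_n\psi_p)=\kappa_pA(n,p),\qquad C(|u_n|^2|e|^{2q-2})=\sum_p\kappa_p|A(n,p)|^2.$$

The first identity says that the weighted mean of coordinate $n$ in group $p$ is $A(n,p)$. The second then forces every group to have zero variance. The groups thus account for all of $C(\rho^q)$, and the remainder is empty. ∎

Hence $o(N^{2q-1})$ sources can be identified when all but $o(N)$ rows of the mixture are unconstrained.

### 5.3 The optimal processing power

Sensors with polynomial responses close the constant gap between Theorem 4 and Proposition 3. The construction rests on a spanning property.

**Proposition 4** *Let $d\ge2$. Let $\mathcal M$ be a nonempty set of monomials of degree $d$ in $y_1,\dots,y_n$, and let $\mathcal M'$ be the set of their monomial divisors of degree $d-1$. If the integer $E\ge0$ satisfies $dE\le|\mathcal M|-|\mathcal M'|$, there is $\mathbf g\in(\mathbb C[z]_{\le E})^n$ such that the polynomials $\mu(\mathbf g)$, $\mu\in\mathcal M$, span $\mathbb C[z]_{\le dE}$.*

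The proof, in Appendix C, attaches one line at a time to a rational curve. This device comes from the work on the maximal rank problem [13].

**Theorem 5** *Fix $q\ge2$. For all large $N$ there is a polynomial array with at most $N$ sensors that satisfies (B1)–(B4) with $r=2q+1$, $D\le N^{2q}$ and*

$$L\ge\left(\tfrac12-O\big(N^{-1/(2q+1)}\big)\right)\binom{N+q-1}{q}^2 .$$

*Under (A1)–(A4) and any invertible coupling, every mixture of at most $L$ sources on this array is blindly identifiable, and is recovered by the steps of Section 4.3. Consequently (1) holds.*

The array is built in Appendix D. The other assertions follow from Theorems 1 and 2 and from Proposition 3 with $n\le\mathcal D_{N,q}$. If the basis of $F$ contains $1$ and $z$, Theorem 3 also applies, at a cost polynomial in $N$.

## 6 Numerical examples

Table 1 evaluates Theorem 4; it is not a simulation. For comparison it gives two bounds over all arrays of $N$ sensors, from [1, Section 5]: the limit of BIOME, and the size of the virtual array of order $2q$.

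Table 1. Numbers of sources for the array $\mathcal S(b,2q)$

| $q$ | $b$ | $N$ | BIOME bound | Virtual array bound | Theorem 4 |
|---|---|---|---|---|---|
| 2 | 3 | 16 | 16 | 256 | 162 |
| 2 | 5 | 30 | 30 | 900 | 1 250 |
| 2 | 10 | 65 | 65 | 4 225 | 20 000 |
| 2 | 30 | 205 | 205 | 42 025 | 1 620 000 |
| 3 | 10 | 101 | 10 201 | 520 251 | 3 000 000 |

## 7 Conclusion

When the source cumulants share one sign, a suitably designed array blindly identifies asymptotically one source for every two real statistics of order $2q$, and no array does better. The sign condition, which serves in BIOME to form a square root, here forces every competing mixture onto the unknown array manifold.

All statements concern exact cumulants. No bound is claimed on the number of snapshots, on conditioning, or on the bit complexity of solving (3). We also leave open whether identical isotropic sensors can attain the constant $\frac12$.

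## A Proof of Theorem 2

Let $\Lambda$ solve (3). We propagate relations inside its kernel, in the spirit of [16] and [3]. For $h\in\mathcal P_{t,0}$ and $t<Q$,

$$\Lambda_t(|h|^2)=\sum_n\Lambda_{t+1}(|u_nh|^2). \tag{A.1}$$

So each form $(h,h')\mapsto\Lambda_t(h\overline{h'})$ is positive semidefinite. For $h,h'\in\mathcal P_{t,0}$ with $t\le Q$, write $h\equiv h'$ if $h-h'$ lies in its kernel. By (A.1), congruences can be multiplied by linear forms as long as the degree stays at most $Q$. By Proposition 2, $h\equiv0$ whenever $h\in\mathcal P_{2,0}$ and $\pi(h)=0$.

*Hermitian relations.* Let $B\in\mathcal P_{1,1}$ with $\pi(B)=0$. Then $\Lambda(\rho^{Q-2}|B|^2)=0$. So for every monomial $\mathbf u^\alpha$ of degree $Q-2$, the element $B\mathbf u^\alpha$ lies in the kernel of the positive form on $\mathcal P_{Q-1,1}$. The products $\mathbf u^\alpha\overline h$ with $h\in\mathcal P_{Q-1,1}$ span $\mathcal P_{Q-1,Q-1}$. Therefore

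$$\Lambda_t(B\phi)=0\qquad(\phi\in\mathcal P_{t-1,t-1},\ 1\le t\le Q). \tag{A.2}$$

*Cancellation.* Suppose $eh\equiv0$. Apply (A.2) with $B=|e|^2-\sum_j|[g_j]|^2$ and $\phi=|h|^2$. This gives $[g_j]h\equiv0$ for all $j$, hence $u_nh\equiv0$ for all $n$. By (A.1), $h\equiv0$. Thus factors $e$ can be cancelled.

*Carrying.* Call *digit form* a homogeneous polynomial in the $[z^k]$, $k\in\mathcal S_0$. We claim that digit forms of the same degree, at most $Q$, with the same image under $\pi$ are congruent.

Suppose a monomial contains $[z^{jb^i}][z^{j'b^i}]$ with $i<r$ and $1\le j,j'<b$. Replace $(j,j')$ by $(j+j',0)$ if $j+j'\le b$, and by $(b,j+j'-b)$ otherwise. This applies a quadratic relation, so the congruence class is unchanged. The sum of the exponents is preserved and the sum of their squares increases, so the process stops.

The final monomial has at most one factor $[z^{jb^i}]$ with $1\le j<b$ for each $i<r$, and its other factors are $e$ or $[z^D]$. By uniqueness of base $b$ expansions, it is determined by its degree and its image. The claim follows by linearity.

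*Reduction to digit forms.* Let $h\in\mathcal P_{t,0}$ with $1\le t\le R$. Every integer in $[0,tD]$ is a sum of $t+r-1$ elements of $\mathcal S_0$. So some digit form $\hat h$ of degree $t+r-1$ has $\pi(\hat h)=\pi(h)$, and it is unique up to congruence. Call $h$ *reducible* if $e^{r-1}h\equiv\hat h$. The reducible forms of each degree form a vector space.

If $h',h''$ are reducible and their degrees sum to at most $R$, then

$$e^{2r-2}h'h''\equiv\hat h'\hat h''\equiv e^{r-1}\,\widehat{h'h''},$$

in degree at most $R+2r-2\le Q$. By cancellation, $h'h''$ is reducible.

The forms $e$ and $[z]$ are digit forms, hence reducible. Suppose $[g']$ is reducible for all $g'\in F_i$, and let $g=\sum_\alpha g'_\alpha g''_\alpha\in F_{i+1}$. Then $e[g]\equiv\sum_\alpha[g'_\alpha][g''_\alpha]$, and the right side is reducible. Hence $e^r[g]\equiv e\,\widehat{[g]}$, and $[g]$ is reducible by cancellation.

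By (B1), all linear forms are reducible, and so is every $h\in\mathcal P_{R,0}$. If $\pi(h)=0$, we may take $\hat h=0$, and cancellation gives $h\equiv0$.

*Toeplitz structure.* By (B4) and Proposition 1, $F^t=\mathbb C[z]_{\le tD}$ for $t\ge r$, in particular for $t=R-1$ and $t=R$. The preceding step shows that

$$\langle\pi(h),\pi(h')\rangle=\Lambda_R(h\overline{h'})$$

is a well-defined positive semidefinite form on $\mathbb C[z]_{\le RD}$.

Let $0\le i,i'<RD$. Write $z^i=z^k\pi(h)$ and $z^{i'}=z^{k'}\pi(h')$, with $k,k'\in\{0,D-1\}$ and $h,h'\in\mathcal P_{R-1,0}$. Since $0,1,D-1,D\in\mathcal S(b,r)$, we can apply (A.2) with

$$B=[z^{k+1}]\,\overline{[z^{k'+1}]}-[z^k]\,\overline{[z^{k'}]},\qquad\phi=h\overline{h'}.$$

We obtain $\langle z^{i+1},z^{i'+1}\rangle=\langle z^i,z^{i'}\rangle$.

By Carathéodory's theorem [11], a positive semidefinite Toeplitz matrix is the moment matrix of a positive measure on $\mathbb T$ with finite support. Hence $\Lambda_R(\phi)=\sum_iw_i\phi(\mathbf a(\zeta_i))$, with $w_i>0$ and distinct $\zeta_i\in\mathbb T$. It follows that

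$$C(\phi)=\Lambda_R(\rho^{R-q}\phi)=\sum_iw_i\|\mathbf a(\zeta_i)\|^{2(R-q)}\phi(\mathbf a(\zeta_i)).$$

By Theorem 1 this is the decomposition (2), which proves (4).

Finally, $P\le L\le qD\le(R-1)D$. So $F^{R-1}$ interpolates arbitrary values at the $z_p$, and the $\mathbf a_p^{\otimes(R-1)}$ are independent. ∎

## B Proof of Theorem 3

Suppose first that the pair is known, say $f_1=\gamma$ and $f_2=\gamma'z$. Absorbing $\gamma$ into the weights, we take $\gamma=1$. Then

$$|\gamma'|^2=C(|u_2|^2|u_1|^{2q-2})\,/\,C(|u_1|^{2q}).$$

The phase of $\gamma'$ is absorbed by a rotation of $z$, which preserves (B1)–(B3). So $e$ and $[z]$ may be taken as known. By Proposition 2, the space $\mathcal K\subset\mathcal P_{2,0}$ of quadrics vanishing at all $\mathbf a_p$ is the kernel of a known matrix.

Define subspaces of $\mathcal P_{1,0}\times\mathbb C[z]_{\le D}$ by $\mathcal U_0=\operatorname{span}\{(e,1),([z],z)\}$ and

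$$\mathcal U_{i+1}=\{(\ell,g):\ (e\ell,g)\in\mathcal U_i\,\mathcal U_i+(\mathcal K\times\{0\})\},$$

where pairs are multiplied componentwise. Each step is a linear algebra computation. The spaces increase because $(e,1)\in\mathcal U_i$, so they reach a fixed point $\mathcal U$ within $N+D+1$ steps. By induction, each $(\ell,g)\in\mathcal U$ satisfies $\ell(\mathbf a_p)=g(z_p)$ for all $p$. By (B1), $\mathcal U$ contains $([g],g)$ for every $g\in F$.

Find the largest $L'$ such that $\mathcal U^q\overline{\mathcal U}^{\,q}$ contains a pair $(\phi_k,z^k)$ for every $|k|\le L'$. By (B3), $P\le L\le L'\le qD$. We then know

$$c_k=C(\phi_k)=\sum_p\kappa_pz_p^k,\qquad|k|\le L'.$$

Pisarenko's method [18] now applies. The matrix $(c_{k'-k})_{0\le k,k'\le L'}$ has rank $P$. The kernel of its leading block of order $P+1$ is spanned by the coefficient vector of $\prod_p(z-z_p)$. This gives the $z_p$, and a Vandermonde system gives the $\kappa_p$. Finally $A(n,p)=g(z_p)$ for any $(u_n,g)\in\mathcal U$. All spaces involved have dimension polynomial in $N$ and $D$.

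If the pair is unknown, try every ordered pair, abandoning a trial when a step fails. Keep an output only if it is a positive decomposition of $C$. The correct pair produces one, and by Theorem 1 every output kept is correct. ∎

## C Proof of Proposition 4

We use induction on $E$. For $E=0$, take all components equal to $1$.

Let $E\ge1$, and let $\mathbf g$ be a solution for $E-1$. Spanning is an open condition, so we may assume that no component of $\mathbf g$ is zero. Put $W=\operatorname{span}\mathcal M$ and $K=\{G\in W:\ G(\mathbf g(z))=0\}$. Then

$$\dim K=|\mathcal M|-d(E-1)-1>|\mathcal M'|.$$

*All multiplicities occur.* Let $t$ be an indeterminate. Let $K_j\subset K\otimes\mathbb C(t)$ consist of the forms whose partial derivatives in $\mathbf y$ of order less than $j$ vanish at $\mathbf g(t)$. We claim that $K_j\ne K_{j+1}$ for $1\le j\le d$.

Clearly $K_{d+1}=0$. By Euler's identity, $K_d$ is defined by the derivatives of order $d-1$ alone. These impose at most $|\mathcal M'|$ conditions, so $K_d\ne0$. This settles $j=d$.

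Suppose $K_j=K_{j+1}$ with $1\le j<d$, and let $G_t\in K_{j+1}$. For $|\alpha|<j$, differentiate the identity $\partial^\alpha G_t(\mathbf g(t))=0$ with respect to $t$. The derivatives of $G_t$ of order at most $j$ vanish at $\mathbf g(t)$, so $\mathrm dG_t/\mathrm dt\in K_j=K_{j+1}$.

Thus the nonzero space $K_{j+1}$ is stable under $\mathrm d/\mathrm dt$. The derivative of a vector of its reduced echelon basis vanishes at all pivots, and is therefore zero. So $K_{j+1}$ contains a nonzero $G$ with constant coefficients.

Let $\sigma\ge j+1$ be the multiplicity of $G$ at $\mathbf g(t)$. Some derivative $\partial^\alpha G$ with $|\alpha|=\sigma-j$ has multiplicity exactly $j$ there. So does $G'=\mathbf y^\alpha\partial^\alpha G$, since no component of $\mathbf g(t)$ is zero. The operator $\mathbf y^\alpha\partial^\alpha$ multiplies each monomial by a scalar, so $G'\in W$. As $j\ge1$, we have $G'\in K$. Hence $G'\in K_j\setminus K_{j+1}$, a contradiction.

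*Raising the degree.* Specialize $t$ outside a finite set, and translate $z$ so that this value is $0$. We obtain $G_1,\dots,G_d\in K$, where $G_j$ has multiplicity exactly $j$ at $\mathbf g(0)$. Choose $\mathbf w$ so that each $G_j(\mathbf g(0)+\eta\mathbf w)$ has order exactly $j$ in $\eta$.

Let $\tau_j(G)$ be the coefficient of $\eta^j$ in $G(\mathbf g(0)+\eta\mathbf w)$. By triangularity, $\tau_1,\dots,\tau_d$ are independent on $K$. Together with the $d(E-1)+1$ coefficients of $G(\mathbf g(z))$, they form $dE+1$ independent functionals on $W$.

Put $\mathbf g_\varepsilon(z)=z\mathbf g(z)+\varepsilon\mathbf w$, and let $\lambda_k^\varepsilon(G)$ be the coefficient of $z^k$ in $G(\mathbf g_\varepsilon(z))$. Let $\varepsilon\to0$. For $d\le k\le dE$, the value $\lambda_k^\varepsilon(G)$ tends to the coefficient of $z^{k-d}$ in $G(\mathbf g(z))$. For $k<d$, the identity

$$G(\mathbf g_\varepsilon(\varepsilon\zeta))=\varepsilon^d\,G(\zeta\mathbf g(\varepsilon\zeta)+\mathbf w)$$

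shows that $\varepsilon^{k-d}\lambda_k^\varepsilon\to\tau_{d-k}$. So $\lambda_0^\varepsilon,\dots,\lambda_{dE}^\varepsilon$ are independent on $W$ for small $\varepsilon\ne0$, and $\mathbf g_\varepsilon$ is a solution for $E$. ∎

## D Proof of Theorem 5

Put $d=2q$. For a large integer $m$, define

$$E=\left\lfloor\frac{m^d-dm^{d-1}}{d}\right\rfloor,\qquad E'=\left\lfloor\frac{\binom mq^2-2\binom mq\binom m{q-1}}{d}\right\rfloor,$$

and set $b=dE+1$ and $b'=dE'+1$. Then

$$b=m^d\big(1-O(1/m)\big),\qquad b'=\frac{m^d}{(q!)^2}\big(1-O(1/m)\big),\qquad 2\le b'\le b\le m^d .$$

*Building blocks.* Consider polynomials $g_{c,i}$ of degree at most $E$ and $h_c$ of degree at most $E'$, for $1\le c,i\le m$. We call $c$ the *colour*. Let $\tilde g_{c,i}$ and $\tilde h_c$ be the polynomials equal on $\mathbb T$ to $z^E\overline{g_{c,i}}$ and $z^{E'}\overline{h_c}$. With $I,J$ ranging over the $q$-element subsets of $\{1,\dots,m\}$, we require:

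1. For each $I,J$, the products $\prod_{c\in I}g_{c,i_c}\prod_{c\in J}\tilde g_{c,i'_c}$, over all indices $i_c,i'_c$, span $\mathbb C[z]_{<b}$.
2. The products $H_{I,J}=\prod_{c\in I}h_c\prod_{c\in J}\tilde h_c$ span $\mathbb C[z]_{<b'}$.

First regard the polynomials with a tilde as independent unknowns. Each requirement can then be met, by Proposition 4. In the first case $|\mathcal M|=m^d$ and $|\mathcal M'|=dm^{d-1}$. In the second, $|\mathcal M|=\binom mq^2$ and $|\mathcal M'|=2\binom mq\binom m{q-1}$.

Each requirement therefore follows from the nonvanishing of a minor that is a nonzero polynomial in the coefficients and their conjugates. The product of these finitely many minors is again such a polynomial, so it is not the zero function. All the requirements can thus be met at once.

Rescale so that $\sum_i|g_{c,i}|^2<1$ and $\sum_c|h_c|^2<1$ on $\mathbb T$. By the Fejér–Riesz theorem [11], a nonnegative trigonometric polynomial of degree at most $E$ is the squared modulus of a polynomial of degree at most $E$. This provides $g_{c,0}$ and $h_0$, of degrees at most $E$ and $E'$, with

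$$\sum_{i=0}^m|g_{c,i}|^2=1,\qquad\sum_{c=0}^m|h_c|^2=1\qquad\text{on }\mathbb T. \tag{D.1}$$

For the new colour $0$, put $g_{0,i}=g_{1,i}$.

*The array.* For $0\le t\le d$, let $\mathcal G_t$ be the family of $(m+1)^{t+1}$ polynomials

$$h_c\big(z^{b^d}\big)\prod_{v=0}^{t-1}g_{c,i_v}\big(z^{b^v}\big),\qquad 0\le c,i_0,\dots,i_{t-1}\le m .$$

Let $F'$ be the span of the $z^k$ with $k\in\mathcal S(b,d+1)$. Let $F$ be the span of $F'$ and $\mathcal G_0,\dots,\mathcal G_d$.

*Condition (B4).* The members of the $\mathcal G_t$ have degree at most

$$\Delta=E(1+b+\dots+b^{d-1})+E'b^d=\frac{b'b^d-1}{d}<b^{d+1}.$$

So (B4) holds with $r=d+1$ and $D=b^{d+1}$.

*Condition (B1).* Proposition 1 gives a chain ending at $F'$. All the $g_{c,i}(z^{b^v})$ and $h_c(z^{b^d})$ lie in $F'$. In particular $\mathcal G_0\subset F'$, and each member of $\mathcal G_{t+1}$ is a member of $\mathcal G_t$ times an element of $F'$. Adjoining $\mathcal G_1,\dots,\mathcal G_d$ in turn completes the chain.

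*Condition (B2).* By (D.1), the squared moduli in each $\mathcal G_t$ sum to $1$. Each monomial has modulus $1$. The union of these families, divided by a constant, satisfies (B2).

*Condition (B3).* Fix $I,J$. Multiply one member of $\mathcal G_d$ of each colour in $I$, the conjugate of one member of each colour in $J$, and $z^{q\Delta}$. On $\mathbb T$, the results include all polynomials

$$H_{I,J}\big(z^{b^d}\big)\prod_{v=0}^{d-1}G_v\big(z^{b^v}\big),$$

where the $G_v$ range independently over the products in requirement 1. By base $b$ expansion, these span $H_{I,J}(z^{b^d})\,\mathbb C[z]_{<b^d}$.

Now let $I,J$ vary. By requirement 2, the span becomes $\mathbb C[z]_{<b'b^d}=\mathbb C[z]_{\le2q\Delta}$. Dividing by $z^{q\Delta}$ gives (B3) with

$$L=q\Delta=\frac{b'b^d-1}{2}=\frac{m^{d(d+1)}}{2(q!)^2}\big(1-O(1/m)\big).$$

*Counting sensors.* The family $\mathcal G_d$ has $(m+1)^{d+1}$ members. The other families and the monomials together have $O(m^d)$. So $\dim F\le(m+c_q)^{d+1}$ for a constant $c_q$.

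Given $N$, take $m=\lfloor N^{1/(d+1)}-c_q\rfloor$, and use any basis of $F$ as sensor responses. There are at most $N$ sensors, $D\le m^{d(d+1)}\le N^{2q}$, and

$$L=\frac{N^{2q}}{2(q!)^2}\Big(1-O\big(N^{-1/(2q+1)}\big)\Big).$$

Since $\mathcal D_{N,q}=N^{2q}(q!)^{-2}(1+O(1/N))$, the theorem follows. ∎
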